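# One Label Is Enough: The Node Labeling Hierarchy Collapses on Finite Constraint Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Zou [19] combine node labeling and higher-order graph neural networks (GNNs) into models with $i$ labels and order $j$. They show that each further label separates new pairs of graphs, and that one further order cannot replace two labels. We compare these models by the problems they solve. Our tasks are all constraint satisfaction problems over finite templates, including promise problems and properties of node tuples. We prove that every such task solved with any number of auxiliary labels is solved with *one* auxiliary label followed by a plain message passing network. This holds at every order, with counting and arbitrary readouts, and for every backbone with a few closure properties. In particular, one further order replaces all auxiliary labels. The proof identifies labeling with branching, and then uses a new Ramsey construction: hypergraphs of large chromatic number in which any few edges survive a map onto a forest.

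## 1 Introduction

A message passing neural network (MPNN) can be strengthened by tagging some nodes before it runs [20, 21, 23, 25], or by letting it update tuples of nodes [8]. Xu and Zou [19] study both at once through $i$-$j$-$\mathrm{NL_{MP}}$, a $j$-order MPNN run on a graph with $i$ labeled nodes. They find that $p$-$q$-$\mathrm{NL_{MP}}$ subsumes $i$-$j$-$\mathrm{NL_{MP}}$ exactly when $p+q\ge i+j$ and $q\ge j$, and they read this as a no-free-lunch principle. Related labeling hierarchies are also known to be strict [16, 17, 24]. Pooling over the position of a label multiplies the running time by the number of nodes, so these separations suggest that a high cost is unavoidable.

The separations concern individual pairs of graphs. A predictor has a weaker obligation, which is to keep the positive inputs of its task apart from the negative ones. We therefore ask which models solve which tasks. We consider constraint satisfaction problems (CSPs) and promise CSPs [3, 12]. This class covers reachability, Horn reasoning, satisfiability, and exact and approximate coloring.

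Two parts of the picture are known. Plain MPNNs solve exactly the problems solved by the basic linear program, as shown by Butti and Dalmau [10] and extended to promise problems by Barto and Butti [4]. For CSPs without a promise, solvability at some order is equivalent to bounded width [1, 5], and a weak consistency test then suffices [14]. The second argument fails for promise problems, where linear programming is stronger than local consistency [2]. To our knowledge, the labeling hierarchy has not been compared on tasks in either setting.

In this paper, we show that the auxiliary labels collapse to one. It suffices to label each node in turn, store the resulting graph representation at that node, and run an ordinary MPNN on these features. We also determine exactly which tasks $i$ labels solve, and we show that the final MPNN cannot be omitted. The theory applies to a general class of backbones, which addresses a direction left open in [19]. We do not settle whether the order $j$ also collapses.

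Our Ramsey argument builds on the partite construction of Nešetřil and Rödl [15], the polynomial induction of Bergelson and Leibman [6, 7], and its color-focusing form due to Walters [18]. It plays the role that the sparse incomparability lemma plays for Feder and Vardi [12]. The closest use of Ramsey theory that we know is by Zhuk [26], who applies the Hales–Jewett theorem to compare singleton algorithms on finite templates.

## 2 Preliminary

### 2.1 Basic Concepts

**Notations.** Graphs are finite, nonempty and directed. They have node attributes and typed edges, and loops are allowed. The node set of $G$ is $\mathcal V_G$. A *pointed graph* $(G,\mathbf u)$ is a graph with a tuple of labeled nodes. We write $\mathbf ut$ for $\mathbf u$ extended by $t$, and $G_{(\mathbf u)}$ for $G$ with a fresh attribute on each $u_\ell$.

**Homomorphism.** A homomorphism is a map of nodes that preserves attributes and typed edges. We write $(G,\mathbf u)\to(H,\mathbf v)$ if some homomorphism sends $\mathbf u$ to $\mathbf v$. In the product $G\times K$, an attribute or edge is present when it is present in both coordinates. Merging two nodes gives one node with the attributes and edges of both.

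**Weisfeiler-Leman tests.** Write $(G,\mathbf u)\sim_j(H,\mathbf v)$ if the stable $j$-FWL test does not distinguish $G_{(\mathbf u)}$ and $H_{(\mathbf v)}$. For $j=1$ we mean 1-WL, with each message carrying all edges between its two nodes. This test describes a $j$-order MPNN with injective layers. It is characterized by the bijective game with $j+1$ pebble pairs [11, 13]. In each round Spoiler lifts a pair, Duplicator offers a bijection $f$, and Spoiler places the pair on some $x$ and $f(x)$. The graphs are equivalent if and only if Duplicator can keep the pebbled map a partial isomorphism forever.

### 2.2 Node labeling and constraint tasks

**Auxiliary labels.** Let $\sim$ be an equivalence on pointed graphs. Put $\sim^0\,=\,\sim$. Define $(G,\mathbf u)\sim^{i+1}(H,\mathbf v)$ to mean that some bijection $f:\mathcal V_G\to\mathcal V_H$ satisfies
$$(G,\mathbf ut)\sim^i(H,\mathbf vf(t))\qquad\text{for all }t\in\mathcal V_G.$$
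For a target $k$-tuple, $\sim_j^i$ is the distinguishing power of $(k+i)$-$j$-$\mathrm{NL_{MP}}$ after pooling. The $i$ auxiliary labels are pooled one at a time, which is at least as expressive as pooling them together.

**One label with an outer MPNN.** Give each node $t$ of $G$ the $\sim$-class of $(G,\mathbf ut)$ as its color, and do the same in $(H,\mathbf v)$. Write $(G,\mathbf u)\sim^+(H,\mathbf v)$ if 1-WL does not distinguish the two colored graphs. This architecture is close to Nested GNNs [22].

**Constraint tasks.** A $k$-ary *task* consists of graphs $A,B$ and sets $R_A\subseteq\mathcal V_A^k$, $R_B\subseteq\mathcal V_B^k$, such that some homomorphism $A\to B$ sends $R_A$ into $R_B$. An input $(G,\mathbf u)$ is

- *positive* if $(G,\mathbf u)\to(A,\mathbf a)$ for some $\mathbf a\in R_A$;
- *negative* if $(G,\mathbf u)\to(B,\mathbf b)$ for no $\mathbf b\in R_B$.

For $k=0$, both sets consist of the empty tuple, and we obtain the promise CSP $(A,B)$. Ordinary CSPs have $A=B$. Constraints of larger arity are presented through their factor graphs, as usual.

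**Problem setup.** A model *solves* a task if it never gives the same representation to a positive and a negative input. We place no restriction on the readout. Section 3 states the collapse, Section 4 describes what labels contribute, and Section 5 supplies the Ramsey construction.

## 3 On the power of a single label

### 3.1 A general notion of backbone

**Definition 1.** (Backbones.) A *backbone* is an equivalence $\sim$ on pointed graphs that contains isomorphism. Whenever $(G,\mathbf u)\sim(H,\mathbf v)$, the map $u_\ell\mapsto v_\ell$ must be an isomorphism of induced subgraphs, and the equivalence must survive each of the following operations applied to both sides.

- **(O1)** Delete, repeat or permute entries of the tuple.
- **(O2)** Add a disjoint pointed graph $(K,\mathbf w)$ and concatenate the tuples.
- **(O3)** Merge two labeled nodes.
- **(O4)** Fix a graph $K$, a set $U\subseteq\mathcal V_K$ and an index $\ell$. Replace $G$ by the subgraph of $G\times K$ induced by $\{(x,z):x=u_\ell\text{ or }z\in U\}$. Label any sequence of its nodes of the form $(u_{\ell'},z)$.

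**Lemma 2.** *Each $\sim_j$ is a backbone. If $\sim$ is a backbone, then so is each $\sim^i$.*

### 3.2 The collapse of the labeling hierarchy

From now on $\sim$ is any backbone. The proofs for this section are in Appendix A.

**Theorem 3.** (Label elimination.) *Suppose $(G,\mathbf u)\sim^+(H,\mathbf v)$. For all $i,r\ge1$ there are pointed graphs $(G',\mathbf u')\sim^i(H',\mathbf v')$ such that:*

- *$(H',\mathbf v')\to(H,\mathbf v)$;*
- *for every $(B,\mathbf b)$ with at most $r$ nodes, $(G',\mathbf u')\to(B,\mathbf b)$ implies $(G,\mathbf u)\to(B,\mathbf b)$.*

So a positive and a negative input that fool the one-label model yield a positive and a negative input that fool $i$ labels.

**Corollary 4.** (One label is enough.) *If $\sim^i$ solves a task for some $i$, then $\sim^+$ solves it. In particular, a $k$-ary task solved by some $(k+i)$-$j$-$\mathrm{NL_{MP}}$ is solved by*

- *$(k+1)$-$j$-$\mathrm{NL_{MP}}$ followed by an MPNN, and by*
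- *$k$-$(j+1)$-$\mathrm{NL_{MP}}$.*

On graph-level tasks, the partial order of [19] therefore becomes a chain:
$$0\text{-}1\le 1\text{-}1\le 2\text{-}1\le\cdots\le 0\text{-}2\le 1\text{-}2\le 2\text{-}2\le\cdots\le 0\text{-}3\le\cdots$$

**A free lunch.** For one target in a graph with $N$ nodes, $i$ auxiliary labels require $N^i$ runs of the backbone. Corollary 4 replaces them by $N$ runs and one MPNN, without raising the order.

**Finiteness is needed.** Let $A$ be the Shrikhande graph, and let $B$ be the infinite disjoint union of all finite graphs to which $K_4$ does not map. Two labels detect $K_4$, so $2$-$1$-$\mathrm{NL_{MP}}$ solves $(A,B)$. But $0$-$2$-$\mathrm{NL_{MP}}$ confuses $A$ with the $4\times4$ rook's graph, which contains $K_4$.

## 4 Node labeling is branching

The proofs for this section are in Appendix B.

### 4.1 The exact power of $i$ labels

**Definition 5.** (Plausibility.) Fix $A$. A triple $(W,\mathbf u,\mathbf a)$ is *$i$-plausible* if there are pointed graphs with
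$$(W,\mathbf u)\to(Y_0,\mathbf y_0)\sim^i(Y_1,\mathbf y_1)\to(A,\mathbf a).$$

Informally, $i$ labels cannot refute the assumption $\mathbf u\mapsto\mathbf a$. The model $\sim^i$ solves a task exactly when no negative $(W,\mathbf u)$ has an $i$-plausible triple with $\mathbf a\in R_A$.

Three facts follow from the definitions. Plausibility survives (O1). It passes from $(W,\mathbf u)$ to every pointed graph that maps to it. It also makes $\mathbf u\mapsto\mathbf a$ a homomorphism on the subgraph induced by $\mathbf u$.

**Theorem 6.** (Labeling is branching.) *A triple $(W,\mathbf u,\mathbf a)$ is $(i+1)$-plausible if and only if every $w\in\mathcal V_W$ has a value $b\in\mathcal V_A$ for which $(W,\mathbf uw,\mathbf ab)$ is $i$-plausible.*

Thus $i$ labels amount to a search tree of depth $i$, which branches on the value of a node and calls the backbone at its leaves.

### 4.2 The message passing backbone

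The linear program $\mathrm{LP}(W,\mathbf u,\mathbf a)$ asks for the following distributions.

- Each node $t$ has a distribution $\mu_t$ on the nodes of $A$ that carry the attributes and loops of $t$.
- Each pair of distinct adjacent nodes $t,s$ has a coupling of $\mu_t$ and $\mu_s$, supported on pairs that carry all edges between $t$ and $s$.
- Each $\mu_{u_\ell}$ is concentrated on $a_\ell$.

The next statement is a pointed version of the correspondence in [10].

**Proposition 7.** *For the backbone $\sim_1$, a triple is $0$-plausible if and only if its linear program is feasible.*

With these tools we can see that labels do help, and that the outer MPNN helps more.

**Proposition 8.** *For every $i$, some CSP is solved by $2^i$-$1$-$\mathrm{NL_{MP}}$ but not by $i$-$1$-$\mathrm{NL_{MP}}$. Moreover, some CSP is solved by $\sim_1^+$ but by no $i$-$1$-$\mathrm{NL_{MP}}$.*

## 5 How does one label replace many?

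One label tests assumptions $t\mapsto b$ one at a time. Surviving assumptions can be combined along a tree, but they may conflict around a cycle. We therefore unfold the input so that any few nodes can be sent into a tree. The difficulty is to keep the unfolded input negative. The proofs for this section are in Appendix C.

### 5.1 Ramsey hypergraphs that map onto forests

In an *$m$-hypergraph*, each edge is an ordered tuple of $m$ distinct vertices. It is a *hyperforest* if its incidence graph has no cycle.

**Theorem 9.** *For all $m\ge2$ and $d,r\ge1$, there is a finite $m$-hypergraph $\mathcal H$ with two properties.*

1. *Every $r$-coloring of its vertices has a monochromatic edge.*
2. *For any choice of at most $d$ edges, there is a vertex map $\pi$ into a hyperforest that sends every edge to an edge or to a constant tuple, and sends the chosen edges to edges.*

For $d=1$ this follows from the Hales–Jewett theorem, by projecting a line onto one of its active coordinates. For larger $d$ we need a coordinate that is active in several edges at once.

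A *graph over $G$* is a graph $W$ with a homomorphism $\tau:W\to G$. Homomorphisms between graphs over $G$ must commute with $\tau$. Let $W^*$ be obtained by attaching a separate copy of $G$ at each node $x$ of $W$, merging $x$ with the copy of $\tau(x)$. A *forest* is a graph with no loops, no cycles, and at most one edge between any two nodes.

Call $W$ *$d$-unfoldable* if, for every set $S$ of at most $d$ nodes, there are a forest $T$ over $G$ and a homomorphism $W\to T^*$ that sends $S$ into $T$.

**Theorem 10.** (Unfolding.) *For every $G$ and all $d,r\ge1$, there is a $d$-unfoldable graph $W$ over $G$ with the following property. For each $r$-coloring $\chi$ of $W$, there is a coloring $\kappa$ of $G$ such that every node and every edge of $G$ has a preimage in $W$ on which $\chi=\kappa\circ\tau$. Each node of $W$ has the same attributes as its image.*

### 5.2 From single assumptions to many

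Let $G^\circ$ be $G$ without the nodes of $\mathbf u$, and assume that it is nonempty. A *support* for $(G,\mathbf u,\mathbf a)$ is a set $P\subseteq\mathcal V_{G^\circ}\times\mathcal V_A$ with three properties.

- **(S1)** Every node of $G^\circ$ occurs in some pair.
- **(S2)** For each $(t,b)\in P$, the triple $(G,\mathbf ut,\mathbf ab)$ is $0$-plausible.
- **(S3)** For each $(t,b)\in P$ and each edge of $G^\circ$ between $t$ and $s$, some $(s,b')\in P$ has an edge of the same type and direction between $b$ and $b'$.

**Proposition 11.** *Suppose $(G,\mathbf u,\mathbf a)$ has a support. For all $i,r\ge1$ there is an $i$-plausible triple $(\widehat W,\mathbf u,\mathbf a)$ such that $(\widehat W,\mathbf u)\to(B,\mathbf b)$ implies $(G,\mathbf u)\to(B,\mathbf b)$ whenever $B$ has at most $r$ nodes.*

For MPNN backbones this turns an unrestricted readout into one explicit algorithm, in the spirit of peek arc consistency [9].

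**Corollary 12.** *Suppose some $i$-$1$-$\mathrm{NL_{MP}}$ solves the promise CSP $(A,B)$. Then the following polynomial-time algorithm solves it. Keep the pairs $(t,b)$ for which $\mathrm{LP}(G,t,b)$ is feasible. Repeatedly delete pairs that violate (S3). Accept if every node retains a value.*

## 6 Conclusion

On finite constraint tasks, auxiliary labels act as a bounded search, and one label followed by an MPNN does at least as well. The graphs in the proof are very large, so further labels may still help on small inputs or during training. The main open question is whether the order collapses too, that is, whether one fixed order solves every finite promise CSP solved by some order.

## A Proof of Lemma 2, Theorem 3 and Corollary 4

Theorem 3 uses Proposition 11, which depends only on Lemma 2 and Theorems 6, 9 and 10.

### A.1 Proof of Lemma 2

Take a winning strategy for Duplicator on $G_{(\mathbf u)}$ and $H_{(\mathbf v)}$. Each bijection she offers sends $u_\ell$ to $v_\ell$. It also preserves the edges between any node $x$ and any $u_\ell$, since otherwise Spoiler wins by pebbling $x$ and then $u_\ell$. In particular, $\mathbf u\mapsto\mathbf v$ is an isomorphism of induced subgraphs.

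She adapts her strategy to each operation.

- For (O1) she keeps it.
- For (O2) she extends her bijections by the identity on $K$, and regards pebbles in $K$ as unused.
- For (O3) she regards a pebble on the merged node as lying on the first of the two original nodes. Edges to both are preserved, as just shown.
- For (O4) she offers $(x,z)\mapsto(f(x),z)$, where $f$ is her answer on the first coordinates. This respects the chosen subset because $f(u_\ell)=v_\ell$.

Hence $\sim_j$ is a backbone.

For the second claim it suffices to treat $\sim^1$, since $\sim^{i+1}=(\sim^i)^1$. This relation is an equivalence containing isomorphism. Let $f$ witness $(G,\mathbf u)\sim^1(H,\mathbf v)$. Then $f(u_\ell)=v_\ell$, and deleting the last label gives $(G,\mathbf u)\sim(H,\mathbf v)$.

After any of the four operations, $f$ induces a bijection as above. If the new label lies in the added graph of (O2), apply that operation to $(G,\mathbf u)\sim(H,\mathbf v)$, with the new label included in $\mathbf w$. Otherwise the new label comes from some $x\in\mathcal V_G$, and we apply the operation to $(G,\mathbf ux)\sim(H,\mathbf vf(x))$. In both cases we obtain the required equivalence. □

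### A.2 Proof of Theorem 3

If every node of $G$ occurs in $\mathbf u$, then $(G,\mathbf u)\to(H,\mathbf v)$, and we take both new graphs to be $(G,\mathbf u)$.

Otherwise put $(A,\mathbf a)=(H,\mathbf v)$. Let $P$ contain the pairs $(t,b)\in\mathcal V_{G^\circ}\times\mathcal V_H$ that receive the same stable color from the outer 1-WL.

- The color multisets agree, which gives (S1).
- Equal colors imply $(G,\mathbf ut)\sim(H,\mathbf vb)$, which gives (S2).
- Stability gives (S3).

Proposition 11 now yields
$$(\widehat W,\mathbf u)\to(G',\mathbf u')\sim^i(H',\mathbf v')\to(H,\mathbf v).$$
If $(G',\mathbf u')$ maps to a pointed graph with at most $r$ nodes, then so does $(\widehat W,\mathbf u)$, and hence so does $(G,\mathbf u)$. □

### A.3 Proof of Corollary 4

Suppose $\sim^+$ identifies a negative $(G,\mathbf u)$ with a positive $(H,\mathbf v)$. Apply Theorem 3 with $r=|\mathcal V_B|$. Then $(G',\mathbf u')$ is negative and $(H',\mathbf v')$ is positive, so $\sim^i$ fails for every $i\ge1$. It also fails for $i=0$, because $\sim^1$ implies $\sim$.

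It remains to show that $(G,\mathbf u)\sim_{j+1}(H,\mathbf v)$ implies $(G,\mathbf u)\sim_j^+(H,\mathbf v)$. Call $t\in\mathcal V_G$ and $b\in\mathcal V_H$ *alike* if Duplicator wins the $(j+2)$-pebble game with one pair placed on $(t,b)$.

Leaving that pair in place shows that $(G,\mathbf ut)\sim_j(H,\mathbf vb)$. So alike nodes have the same initial color. Her next bijection preserves the edges at $t$ and matches every node with an alike node. By induction, the outer 1-WL never separates alike nodes. Her first bijection from the empty position matches all nodes with alike nodes, so the color multisets agree. □

## B Proof of Theorem 6 and Propositions 7, 8

### B.1 Proof of Theorem 6

($\Rightarrow$) Send $w$ through the first homomorphism, the bijection witnessing $\sim^{i+1}$, and the second homomorphism. The result is a suitable $b$.

($\Leftarrow$) Write $\approx$ for $\sim^i$, which is a backbone by Lemma 2. For each $w\in\mathcal V_W$ we have
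$$(Y_0^w,\mathbf y_0^wp_0^w)\approx(Y_1^w,\mathbf y_1^wp_1^w),$$
together with homomorphisms $\phi_w:(W,\mathbf uw)\to(Y_0^w,\mathbf y_0^wp_0^w)$ and $\psi_w:(Y_1^w,\mathbf y_1^w)\to(A,\mathbf a)$. We combine them by an even–odd construction, in the style of [11].

**The graphs.** For $\beta\in\{0,1\}^{\mathcal V_W}$, consider the product $\prod_wY^w_{\beta_w}$. Call coordinate $w$ of a node *special* if it equals $p^w_{\beta_w}$. Let $Z_\beta$ be induced by the nodes that have a special coordinate.

Define $\mathbf z_\beta$ by $z_{\beta,\ell}=(y^w_{\beta_w,\ell})_w$. For $w=u_\ell$ we have $y^w_{0,\ell}=\phi_w(u_\ell)=p_0^w$. Equivalent tuples have the same equality pattern, so $y^w_{1,\ell}=p_1^w$ as well. Thus $\mathbf z_\beta$ lies in $Z_\beta$.

Let $(Y_0,\mathbf y_0)$ be the disjoint union of the $Z_\beta$ with $\beta$ of even weight, with their tuples merged entry by entry. Define $(Y_1,\mathbf y_1)$ in the same way from the odd weights.

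**The homomorphisms.** The map $x\mapsto(\phi_w(x))_w$ sends $W$ into $Z_{\mathbf 0}$, because coordinate $x$ is special. It sends $\mathbf u$ to $\mathbf z_{\mathbf 0}$. Hence $(W,\mathbf u)\to(Y_0,\mathbf y_0)$.

Each odd $\beta$ has a coordinate with $\beta_w=1$. Projecting to it and applying $\psi_w$ gives $(Z_\beta,\mathbf z_\beta)\to(A,\mathbf a)$. These maps agree on merged nodes, so $(Y_1,\mathbf y_1)\to(A,\mathbf a)$.

**The equivalence.** Let $\beta^w$ be $\beta$ with bit $w$ flipped. If coordinate $w$ of $x\in Z_\beta$ is special, let $x^w\in Z_{\beta^w}$ be obtained by replacing it with $p^w_{1-\beta_w}$.

Apply (O4) in coordinate $w$. Take $K$ to be the product of the other factors, and $U$ to be its nodes with a special coordinate. We obtain
$$(Z_\beta,\mathbf z_\beta)\approx(Z_{\beta^w},\mathbf z_{\beta^w}),\qquad (Z_\beta,\mathbf z_\beta x)\approx(Z_{\beta^w},\mathbf z_{\beta^w}x^w).\tag{1}$$

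Order $\mathcal V_W$, and put $f(x)=x^w$ for the first special coordinate $w$ of $x$. This is an involution on the disjoint union of all $Z_\beta$, and it exchanges the two parities. By the equality patterns, it sends $z_{\beta,\ell}$ to $z_{\beta^w,\ell}$. It therefore induces a bijection $\mathcal V_{Y_0}\to\mathcal V_{Y_1}$.

Fix $x\in Z_\beta$ with $\beta$ even, and let $w$ be its first special coordinate. Pair each even $\gamma$ with $\gamma^w$. Use the second equivalence in (1) for $\gamma=\beta$ and the first for all other $\gamma$. By (O2) we may replace these pieces one at a time. Merging by (O3) and deleting repeated labels gives
$$(Y_0,\mathbf y_0x)\approx(Y_1,\mathbf y_1f(x)).$$
Hence $(Y_0,\mathbf y_0)\sim^{i+1}(Y_1,\mathbf y_1)$. □

### B.2 Proof of Proposition 7

Suppose the triple is $0$-plausible through $\phi:W\to Y_0$ and $\psi:Y_1\to A$. Let $\mu_t$ be the image under $\psi$ of a uniform node of $Y_1$ with the stable color of $\phi(t)$. Labeled nodes have unique colors, so $\mu_{u_\ell}$ is concentrated on $a_\ell$.

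For adjacent $t,s$ with $\phi(t)\ne\phi(s)$, choose a uniform pair of distinct nodes in $Y_1$ with the same colors and edges as $(\phi(t),\phi(s))$. By stability, both of its marginals are uniform. If $\phi(t)=\phi(s)$, use the same random node twice. Applying $\psi$ gives the couplings.

Conversely, take a rational solution with common denominator $M$. Let $Y_0$ consist of $M$ copies of $W$ merged along $\mathbf u$. Give values to the $M$ copies of each unlabeled node $t$ according to the frequencies $\mu_t$.

To form $Y_1$, consider each pair of distinct adjacent unlabeled nodes $t,s$. Reconnect their copies along a perfect matching that realizes the coupling, with each matched pair carrying all edges between $t$ and $s$. The values define a homomorphism $(Y_1,\mathbf u)\to(A,\mathbf a)$. Grouping the nodes by their original gives equitable partitions of $Y_0$ and $Y_1$ with the same parameters. So 1-WL does not distinguish them. □

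### B.3 Proof of Proposition 8

Let $A$ have nodes $0,1,2,3$ and two edge types:
$$E=\{(0,0),(1,2),(2,1),(3,3)\},\qquad L=\{0,1,2,3\}^2\setminus\{(0,3)\}.$$
The attribute First holds on $0,1,2$, and Last holds on $1,2,3$.

Call a component of the undirected $E$-graph of an input *odd* if it is not bipartite. A *bad chain* is a sequence of odd components in which the first contains a First node, the last contains a Last node, and an $L$-edge leads from each to the next.

An input maps to $A$ if and only if it has no bad chain. Indeed, an odd component must be constantly $0$ or constantly $3$. A bad chain therefore propagates $0$ to a Last node, which is impossible. If there is no bad chain, color the bipartite components with $1,2$. Give $0$ to the odd components reachable from First through odd components, and give $3$ to the rest.

**The model $\sim_1^+$ solves $(A,A)$.** A label on $t$ determines whether $t$ lies on a closed $E$-walk of odd length. The outer 1-WL then determines the reachability condition that defines a bad chain.

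**A template solved by $m$ labels.** Let $D_m$ be the directed $L$-path on $m$ nodes, with an $E$-loop and both attributes at every node. Put $A_m=A\times D_m$.

Suppose $G$ is $m$-plausible for $A_m$. By Theorem 6 and Proposition 7, any $m$ nodes can be given values that keep the linear program feasible. Fixing one node fixes the $D_m$-coordinate throughout its connected component. Hence $G\to D_m$, and any bad chain has at most $m$ components.

If a bad chain exists, fix one node in each of its components. Since $E$ is a bijection on $A_m$, the solution is integral on the whole chain. It is then a homomorphism from the chain to $A$, a contradiction. So $G\to A_m$, and $m$ labels solve $(A_m,A_m)$.

**The lower bound.** Let $m=2^i$. Let $C$ be a bad chain of $m$ directed $E$-triangles, with no other edges or attributes. Give each triangle its index as the $D_m$-coordinate.

Consider an assignment that avoids an interval of $2^q$ triangles, uses $0$ to its left, and uses $3$ to its right. We claim that it is $q$-plausible.

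For $q=0$, extend $0$ to the left and $3$ to the right, and put the uniform distribution on $\{1,2\}$ on the remaining triangle. This solves the linear program.

For the inductive step use Theorem 6. If the queried node is left of the midpoint, answer $0$ and keep the right half of the interval. Otherwise answer $3$ and keep the left half.

Thus $C$ is $i$-plausible for $A_m$, and hence for $A$, although it maps to neither. So $i$ labels solve neither CSP. □

## C Proof of Theorems 9, 10, Proposition 11 and Corollary 12

### C.1 A recurrence lemma

Let $F$ be any group. Let $\Gamma$ be the group of all functions $\mathbb N^d\to F$ under pointwise multiplication, where $\mathbb N=\{1,2,\dots\}$.

Fix $n\ge0$, and let $I$ be a finite set of integers above $n$. The *$n$-pattern* of a pair $(c,I)$, with $c\in\mathbb N^d$, is obtained as follows. Keep the entries of $c$ that are at most $n$. Replace each other entry by $\bullet$ if it lies in $I$ and by $\circ$ if it does not. The *degree* of the pattern is the number of replaced entries.

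An *$n$-map* assigns an element $P(I)\in\Gamma$ to every such $I$, so that $P(\emptyset)=1$ and $P(I)(c)$ depends only on the $n$-pattern of $(c,I)$. The $n$-maps form a group, and we may view them as functions on patterns. The *degree* of $P\ne1$ is the largest degree of a pattern where $P$ is nontrivial. Its *leading part* is its restriction to the patterns of that degree.

For $n'\ge n$, let $\Gamma(n,n')$ be the subgroup of all $g$ such that

- $g(c)$ depends only on the $n'$-pattern of $(c,\emptyset)$, and
- $g(c)=1$ when $c$ has no entry in $(n,n']$.

These subgroups grow with the interval. If $P$ is an $n$-map and $I\subseteq(n,n']$, then $P(I)\in\Gamma(n,n')$.

**Lemma 13.** *Let $\mathcal P$ be a finite set of $n$-maps and let $r\ge1$. There are $n'>n$ and a finite $Q\subseteq\Gamma(n,n')$ with the following property. For every $r$-coloring of $\Gamma$, some $g\in Q$ and some nonempty $I\subseteq(n,n']$ make $\{gP(I):P\in\mathcal P\}$ monochromatic.*

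*Proof.* The *weight* of $\mathcal P$ is $(w_d,\dots,w_1)$, where $w_e$ counts the distinct leading parts of its members of degree $e$. We use induction on the weight in lexicographic order, for all $n$ and $r$ at once. Adding the trivial map does not change the weight, so assume $1\in\mathcal P$. Put $\mathcal P^-=\mathcal P\setminus\{1\}$. If this set is empty, the lemma is immediate.

**Step 1: derived systems.** Fix $n_1\ge n$ and a finite nonempty $Q_1\subseteq\Gamma(n,n_1)$. For $P\in\mathcal P^-$, $g\in Q_1$ and $J\subseteq(n,n_1]$, define an $n_1$-map by
$$P_{g,J}(I)=g\,P(J\cup I)\,P(J)^{-1}g^{-1}.$$
Let $\mathcal P'$ be the finite set of these maps. We show that the lemma holds for $\mathcal P'$.

On an $n_1$-pattern with no entry in $(n,n_1]$, both $g$ and $P(J)$ are trivial, so $P_{g,J}$ agrees with $P$. Now take an $n_1$-pattern that has such an entry and has degree at least $\deg P$. The corresponding $n$-patterns have degree greater than $\deg P$, so $P_{g,J}$ is trivial there.

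Hence $P_{g,J}$ has the degree of $P$, and its leading part is that of $P$ extended trivially. It follows that $\mathcal P'$ has the same weight as $\mathcal P$, and that $1\notin\mathcal P'$.

Choose $P_0\in\mathcal P'$ of least degree $e$. Multiplying by $P_0^{-1}$ preserves all leading parts of degree above $e$ and lowers $w_e$ by one. By induction, the lemma holds for $P_0^{-1}\mathcal P'$. Replacing each resulting base point $h$ by $hP_0(I)^{-1}$ proves it for $\mathcal P'$.

**Step 2: color focusing.** For a coloring $\chi$, call a nonempty set $J$ a *spoke* at $g$ if all $gP(J)$ with $P\in\mathcal P^-$ have one color. Call the spoke *complete* if this color is $\chi(g)$. We prove the following claim for $t=0,\dots,r$.

> There are $n_t\ge n$ and a finite $Q_t\subseteq\Gamma(n,n_t)$ such that, for every $r$-coloring, some $g\in Q_t$ has a complete spoke or $t$ spokes of distinct colors, all inside $(n,n_t]$.

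At $t=r$ some spoke must be complete, which proves the lemma. For $t=0$ take $n_0=n$ and $Q_0=\{1\}$.

Assume the claim for $t$, and form $\mathcal P'$ from $n_t$ and $Q_t$ as in Step 1. Let
$$\Lambda=\{gP(J):g\in Q_t,\ P\in\mathcal P,\ J\subseteq(n,n_t]\}.$$
Apply the lemma to $\mathcal P'$ with $r^{|\Lambda|}$ colors. This gives $n_{t+1}$ and a finite $Q'\subseteq\Gamma(n_t,n_{t+1})$.

Given $\chi$, color each $h\in\Gamma$ by the tuple $(\chi(hx))_{x\in\Lambda}$. We obtain $h\in Q'$ and a nonempty $I\subseteq(n_t,n_{t+1}]$ such that, for each $x\in\Lambda$, the color $\chi(hP'(I)x)$ does not depend on $P'\in\mathcal P'$.

Fix $P_0\in\mathcal P'$, put $\chi^*(x)=\chi(hP_0(I)x)$, and apply the claim for $t$ to $\chi^*$. Let $g\in Q_t$ be the resulting point. If $g$ has a complete spoke for $\chi^*$, then $hP_0(I)g$ has one for $\chi$.

Otherwise $g$ has spokes $J_1,\dots,J_t$ whose $\chi^*$-colors differ from each other and from $\chi^*(g)$. Put $J_0=\emptyset$. For $0\le q\le t$ and $P\in\mathcal P^-$,
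$$\chi\big(hg\,P(J_q\cup I)\big)=\chi\big(h\,P_{g,J_q}(I)\,gP(J_q)\big)=\chi^*\big(gP(J_q)\big).$$
So the sets $J_q\cup I$ are $t+1$ spokes at $hg$ with distinct colors.

Let $Q_{t+1}$ contain all possible elements $hg$ and $hP_0(I)g$. This is a finite subset of $\Gamma(n,n_{t+1})$ that does not depend on $\chi$. □

### C.2 Proof of Theorem 9

Let $F$ be the free group on $s_1,\dots,s_m$. For $1\le\rho\le m$, define a $0$-map by
$$P_\rho(I)(c)=\begin{cases}s_\rho&\text{if some entry of }c\text{ lies in }I,\\ 1&\text{otherwise.}\end{cases}$$
Take $n'$ and $Q$ from Lemma 13. The edges of $\mathcal H$ are the tuples
$$(gP_1(I),\dots,gP_m(I)),\qquad g\in Q,\quad\emptyset\ne I\subseteq(0,n'],$$
and its vertices are their entries. Each edge has distinct entries because $I\ne\emptyset$. Lemma 13 gives property 1.

Now consider the hypergraph on $F$ with edges $(xs_1,\dots,xs_m)$ for $x\in F$. A cycle in its incidence graph would give a relation $s_{\rho_1}s_{\rho_2}^{-1}s_{\rho_3}\cdots=1$ in which consecutive indices differ. Such a word is reduced and nonempty. So this hypergraph is a hyperforest.

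Let the chosen edges have sets $I_1,\dots,I_d$, with repetitions if needed. Pick $c\in I_1\times\dots\times I_d$ and put $\pi(g)=g(c)$. An edge whose set $I$ contains an entry of $c$ is sent to an edge of the hyperforest. Every other edge is sent to a constant tuple. The chosen edges are of the first kind, which gives property 2. □

### C.3 Proof of Theorem 10

Every node of $T^*$ lies in one attached copy of $G$, and every graph over $G$ maps into that copy by $\tau$. In particular, each homomorphism $W\to T^*$ extends to $W^*\to T^*$.

**Lemma 14.** *Let $W_1,W_2$ be $d$-unfoldable. Their disjoint union is $d$-unfoldable. So is the graph obtained by merging a node of $W_1$ with a node of $W_2$ that has the same image in $G$.*

*Proof.* For the disjoint union, take the union of the two forests.

Otherwise let $z$ be the merged node, and let $|S|\le d$. If $S$ lies in $W_1$, unfold $W_1$ and send $W_2$ into the copy of $G$ that contains the image of $z$. The case of $W_2$ is symmetric.

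In the remaining case, each side contains a node of $S$ other than $z$. So both sets $(S\cap\mathcal V_{W_q})\cup\{z\}$ have at most $d$ nodes. Unfold each side for its set. Merge the two images of $z$, and identify the two copies of $G$ attached there. Two forests merged at one node form a forest. □

Let $W_0$ contain one isolated node for each node of $G$. For each edge of $G$, including loops, let it also contain two fresh nodes joined by a copy of that edge. Give every node the attributes of its image. This graph is a forest over $G$, so it is $d$-unfoldable.

List the nodes of $G$ as $t_1,\dots,t_N$. Given $W_{q-1}$, let $x_1,\dots,x_m$ be its nodes over $t_q$. If $m=1$, put $W_q=W_{q-1}$.

Otherwise, for an $m$-hypergraph $\mathcal K$, define $W[\mathcal K]$ as follows. Start with the vertices of $\mathcal K$, as nodes over $t_q$. For each edge $e$, add a copy of $W_{q-1}$ and merge its node $x_\rho$ with $e_\rho$ for every $\rho$. Put $W_q=W[\mathcal H]$, with $\mathcal H$ from Theorem 9.

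**The graph $W_q$ is $d$-unfoldable.** Given $S$, choose at most $d$ edges whose copies cover $S$, and take the map $\pi$ from Theorem 9. Let $\mathcal T$ be the finite hyperforest formed by the image vertices and the nonconstant image edges.

Define a map $W[\mathcal H]\to W[\mathcal T]^*$ on each copy of $W_{q-1}$.

- If $\pi(e)$ is an edge, send the copy at $e$ identically to the copy at $\pi(e)$.
- If $\pi(e)$ is constantly $v$, send it by $\tau$ into the copy of $G$ attached at $v$.

Both rules send $e_\rho$ to $\pi(e_\rho)$, so they define a homomorphism. It sends $S$ into $W[\mathcal T]$.

The edges of $\mathcal T$ can be ordered so that each meets the union of the earlier ones in at most one vertex. By Lemma 14, $W[\mathcal T]$ is $d$-unfoldable. Unfold it for the image of $S$, extend the map to $W[\mathcal T]^*$, and compose.

**The coloring property.** Put $W=W_N$. In every $r$-coloring of $W_q$, some copy of $W_{q-1}$ has all its nodes over $t_q$ in one color. Descending from $q=N$ to $q=1$, we find a copy of $W_0$ on which the color depends only on the image in $G$. This defines $\kappa$. □

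### C.4 Proof of Proposition 11

For a graph $X$ over $G^\circ$, let $\widehat X$ be obtained by adding the subgraph of $G$ induced by $\mathbf u$, and joining each node $x$ to $\mathbf u$ as $\tau(x)$ is joined to it. Homomorphisms over $G^\circ$ extend to these graphs by fixing $\mathbf u$.

Put $d=\sum_{q<i}|\mathcal V_A|^q$. Apply Theorem 10 to $G^\circ$, $d$ and $r$, and let $W$ be the result.

**Small targets.** Let $\chi:(\widehat W,\mathbf u)\to(B,\mathbf b)$ be a homomorphism, where $B$ has at most $r$ nodes. Take the coloring $\kappa$ of $G^\circ$ from Theorem 10 and extend it by $\mathbf u\mapsto\mathbf b$. Every attribute and edge of $G$ has a preimage in $\widehat W$ with the same colors. So $\kappa$ is a homomorphism $(G,\mathbf u)\to(B,\mathbf b)$.

**Any $d$ nodes have a $0$-plausible assignment.** Let $\mathbf s$ be a tuple of at most $d$ nodes of $W$. Choose $h:W\to T^*$ with $h(\mathbf s)$ inside the forest $T$.

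Root each tree of $T$. Using (S1) at the roots and (S3) along the edges, choose $\sigma:\mathcal V_T\to\mathcal V_A$ that preserves the edges of $T$ and satisfies $(\tau(x),\sigma(x))\in P$ for all $x$.

By (S2), each $x\in\mathcal V_T$ has witnesses
$$(G,\mathbf u\,\tau(x))\to(Y_0^x,\mathbf y_0^x)\sim(Y_1^x,\mathbf y_1^x)\to(A,\mathbf a\,\sigma(x)).$$
In particular, $\sigma$ and $\mathbf u\mapsto\mathbf a$ preserve all attributes and all edges at $\mathbf u$. Together they form a homomorphism $\widehat T\to A$.

For $\epsilon\in\{0,1\}$, build $Y_\epsilon$ from $\widehat T$ by adding every $Y_\epsilon^x$ and merging $\mathbf y_\epsilon^x$ with $\mathbf ux$, entry by entry. Label all nodes of $\widehat T$. Then three things hold.

- The two pointed graphs are equivalent under $\sim$, by (O1), (O2) and (O3).
- The graph $\widehat{T^*}$ is $\widehat T$ with a copy of $G$ attached along each tuple $\mathbf ux$. Hence $\widehat W\to\widehat{T^*}\to Y_0$.
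- The maps $Y_1^x\to A$ agree with $\widehat T\to A$ on merged nodes. Hence $Y_1\to A$.

So $(\widehat W,\mathbf u\mathbf s,\mathbf a\,\sigma(h(\mathbf s)))$ is $0$-plausible. The same conclusion holds when $\mathbf s$ also contains nodes of $\mathbf u$, by repeating entries.

**From $d$ nodes to $i$ labels.** Suppose $(\widehat W,\mathbf u,\mathbf a)$ is not $i$-plausible. Applying Theorem 6 repeatedly gives a search tree of depth $i$. Each inner vertex queries a node of $\widehat W$ and has one child for each value in $\mathcal V_A$. No leaf carries a $0$-plausible assignment.

The whole tree queries at most $d$ nodes. Take a $0$-plausible assignment to all of them and follow it to a leaf. The assignment at that leaf is a restriction of it, so it is $0$-plausible. This is a contradiction. □

### C.5 Proof of Corollary 12

By Proposition 7, the algorithm computes the largest set that satisfies (S2) and (S3). If $f:G\to A$ is a homomorphism, the pairs $(t,f(t))$ are never deleted, so the algorithm accepts.

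If it accepts, then $G$ has a support. Proposition 11 with $r=|\mathcal V_B|$ gives an $i$-plausible graph $\widehat W$; we may assume $i\ge1$, since adding a label loses no power. Because $\sim_1^i$ solves the task, $\widehat W$ is not negative. So $\widehat W\to B$, and therefore $G\to B$. □
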